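# Transferring Global Optimality Between Two-Layer Networks via Oblivious Label Homotopies

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy methods train a neural network by deforming a solved source task into a target task while following a minimizer. Their guarantees assume that a well-conditioned branch of minimizers joins the two tasks. We construct such a branch, without knowing the target's weights, between any two regression tasks generated by two-layer networks of equal width. We assume Gaussian inputs, pairwise non-parallel unit-norm hidden weights without biases, and a smooth ReLU-type activation such as GELU, SiLU or softplus. The trained network has the same width, a linear skip connection and two auxiliary output heads, and in general its input is padded.

Only the labels change, and each label is computed from at most two samples of each task. With high probability, the population square loss has along the whole path a *global* minimizer that is unique up to symmetry, nondegenerate, and Lipschitz in the homotopy parameter. For output weights bounded away from zero, all constants are polynomial in two regimes: well-conditioned hidden weights with positive output weights, and polynomially many random hidden weights with arbitrary signs. Stochastic gradient descent then reaches the target in polynomial time. In contrast, direct interpolation of the labels can have no branch for one neuron, and fine-tuning can be trapped for two sharp softplus neurons.

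## 1 Introduction

Homotopy methods (Allgower & Georg, 1980) solve a hard problem by deforming a solved problem into it and following the solution. Gargiani et al. (2020a) used them to carry an optimum of a neural network from one data distribution to another. They proved that Stochastic Gradient Descent (SGD) follows the optimum, provided that the intermediate problems have locally strongly convex minimizers that move in a Lipschitz way. This hypothesis contains the whole global difficulty, since a minimizer can merge with a saddle point and disappear.

We ask whether the path of data distributions can be chosen so that the hypothesis is *true*. Someone who knew the target's weights could move the generating network from the source to the target. We therefore require the homotopy to be *oblivious*: it must produce its examples from samples of the two tasks by a rule fixed in advance.

For a class of two-layer networks with Gaussian inputs and unit-norm hidden weights, the answer is positive, and no similarity between the tasks is needed. The reason is easiest to see for $h$ quadratic neurons in dimension $h$ with two outputs. Such a network is a pair of symmetric matrices, and every pair whose first matrix is positive definite comes from such a network. These pairs form a convex set, so interpolating the labels never leaves the model class. The neurons become ill-determined only when two generalized eigenvalues collide, which a random path avoids. We show that every task in our class can be brought to this form by oblivious operations on its labels.

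Sections 2 and 3 cover related work and background. Our contributions are the following.

1. For a student with no extra hidden units, but with a skip connection, two auxiliary heads and possibly padded inputs, we prove that a branch of nondegenerate global minimizers joins any two tasks in the class. Its constants are polynomial under an explicit condition on each task separately, and SGD follows it (Section 4).
2. We give the homotopy explicitly. The network, the loss and the input distribution stay fixed (Section 5).
3. We show that the direct label homotopy can violate the hypothesis, and that fine-tuning can fail on an open set of pairs on which our homotopy succeeds (Section 6).

## 2 Related Work

**Homotopy Methods and Curriculum Learning.** The analyses of Hazan et al. (2016) and Gargiani et al. (2020a;b) assume that the intermediate problems have suitable minimizers. Anandkumar et al. (2017) analyze a smoothing homotopy for tensor PCA with one component. Abbe et al. (2023) prove that a curriculum (Bengio et al., 2009) helps to learn parities when easy labelled inputs are available. Abbe & Sandon (2020) make SGD emulate arbitrary learners by designing the architecture and the initialization. To our knowledge, a branch of global minimizers between unrelated multi-neuron tasks has not been constructed before.

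**Learning Two-Layer Networks.** When a ReLU student has exactly the teacher's width, the square loss can have spurious local minima (Safran & Shamir, 2018). Recent global results for this loss concern two neurons (Li et al., 2026) or teachers of rank at most two (Zimmermann et al., 2026). For linearly independent hidden weights, Zhong et al. (2017) initialize with a tensor decomposition, and Ge et al. (2018) design a different loss for positive output weights. We use local steps on a square loss, and we allow arbitrary signs and linearly dependent hidden weights.

We do not enlarge the class of efficiently learnable networks, since tensor methods already handle such teachers (Janzamin et al., 2015; Awasthi et al., 2021). From that literature we take Hermite moments, identification by two matrices (Jennrich's method; Harshman, 1970), and lifting to tensor powers (Bhaskara et al., 2014). The new object is the path of training problems.

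**Eigenvalue Continuation.** Collisions of eigenvalues of real symmetric matrices have codimension two (von Neumann & Wigner, 1929). Homotopies for eigenproblems were studied by Chu (1984) and Armentano et al. (2018). Proposition 4.9 is a crude variant of the level-repulsion bounds of Aizenman et al. (2017).

## 3 Background

Let $H(\theta,\lambda)$, $\lambda\in[0,1]$, be a family of expected losses. Our parameter space $\Theta$ is a product of unit spheres and a Euclidean space. Gradients, Hessians and balls are Riemannian. An SGD step subtracts $\alpha$ times the gradient on one fresh example and renormalizes the spherical components.

---
**Algorithm 1** Homotopy method with SGD

1: start from $\theta_0$, near a minimizer of $H(\cdot,0)$
2: **for** $i=1,\dots,\gamma$ **do**
3: $\quad\theta_i\leftarrow$ result of $k$ SGD steps on $H(\cdot,i/\gamma)$ from $\theta_{i-1}$
4: **return** $\theta_\gamma$

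---

Function norms are Gaussian $L^2$ norms, and tensor norms are Frobenius norms. Let $\varphi$ be the standard Gaussian density and $\mathbf h_l=(-1)^l\nabla^l\varphi/(\sqrt{l!}\,\varphi)$ the normalized Hermite tensor. For $z\sim\mathcal N(0,1)$ and unit vectors $u_j$, put
$$\hat\sigma_l=\frac{\mathbb E\,\sigma^{(l)}(z)}{\sqrt{l!}},\qquad T_l(a,u)=\sum_j a_ju_j^{\otimes l},\qquad \Gamma_l(u)=\big[\langle u_i,u_j\rangle^l\big]_{ij}.$$
If $f$ is an affine function plus $\sum_ja_j\sigma(\langle u_j,x\rangle)$, then for $l\ge2$
$$\mathbb E[f\,\mathbf h_l]=\hat\sigma_lT_l(a,u),\qquad \|f\|\ge|\hat\sigma_l|\,\|T_l(a,u)\|.\tag{1}$$
By the Schur product theorem,
$$\Gamma_l(u)\succeq cI\quad\Longrightarrow\quad\Gamma_{l'}(u)\succeq cI\ \text{ for all } l'\ge l.\tag{2}$$

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 4.1** (activation). *The function $\sigma$ is real-analytic and not a polynomial, each of its derivatives has polynomial growth, $\sigma''(0)\neq0$, and $\sigma(z)-\sigma(-z)$ is linear.*

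GELU, SiLU, softplus of any sharpness, and cosine satisfy this assumption.

**Assumption 4.2** (tasks). *In both the source and the target task, $x\sim\mathcal N(0,I_d)$, $\operatorname{Var}(y\mid x)\le1$ and*
$$\mathbb E[y\mid x]=b+\langle w,x\rangle+\sum_{j=1}^h a_j\sigma(\langle v_j,x\rangle),\qquad \|v_j\|=1,\quad |a_j|,|b|,\|w\|\le1 .$$
*The two tasks share only $d$, $h$ and $\sigma$.*

**Definition 4.3.** *Let $q$ be an odd positive integer and $\Delta>0$. A task is $(q,\Delta)$-regular if*
$$\Gamma_q(v)\succeq\Delta I\qquad\text{and}\qquad c_j:=a_j\sum_{i=1}^h a_i\langle v_i,v_j\rangle^{2q}\ge\Delta\quad\text{for all } j.\tag{3}$$

**Remark 4.4.** Let $a_{\min}=\min_j|a_j|>0$.

(a) *Every* task with pairwise non-parallel $v_j$ is $(q,a_{\min}^2/2)$-regular for all large odd $q$, because $\Gamma_q\to I$ and $c_j\to a_j^2$.

(b) If the $a_j$ are positive and the $v_j$ are linearly independent, then $q=1$ works, with $\Delta=\min\{a_{\min}^2,\lambda_{\min}(\Gamma_1)\}$.

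(c) Suppose $|\langle v_i,v_j\rangle|\le\omega$ for $i\ne j$ and $h\omega^q\le a_{\min}/2$. Then the task is $(q,a_{\min}^2/2)$-regular for any signs. For independent uniformly random $v_j$ and $h,1/a_{\min}\le d^{O(1)}$, we may take $\omega=d^{-1/3}$ with high probability, so a constant $q$ works.

**The trained network.** Let $n=d$ if $q=1$, and $n=d+d^q$ otherwise. Task inputs are padded to $\mathbb R^n$ with independent standard Gaussians. The student has $h$ hidden units and three heads,
$$f_r(x;\theta)=b_r+\langle w_r,x\rangle+\sum_{j=1}^hA_{rj}\,\sigma(\langle u_j,x\rangle),\qquad \|u_j\|=1,\quad r=0,1,2,$$
and all parameters are trained. Head $0$ is the predictor, and heads $1,2$ are auxiliary. We write $\theta_s,\theta_t$ for the parameters whose head $0$ is the source or target network and whose auxiliary heads are zero.

The functions $f_r$ are unchanged if we permute the units, or flip the sign of some $u_j$ and compensate in the $w_r$. We denote this finite group of symmetries by $\mathcal G$.

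**Definition 4.5.** *An oblivious label homotopy is a family of distributions of examples $(r,x,y_\lambda)$ such that:*

- *the law of $(r,x)$ does not depend on $\lambda$;*
- *each example is produced from at most two fresh samples of each task, by a randomized rule fixed before the tasks are given;*
- *at $\lambda=0$ and $\lambda=1$, the examples with $r=0$ are source and target samples respectively, and all other labels are zero.*

*Its objective is $H(\theta,\lambda)=\mathbb E\,(f_r(x;\theta)-y_\lambda)^2$.*

Thus $H(\cdot,1)$ is a multiple of the target loss $J_t$, plus a term that holds the unused heads at zero.

Throughout, $\sigma$ and $q$ are fixed and $\eta\in(0,1)$ is a failure probability. The letter $P$ denotes a polynomial in $d,h,1/\Delta,1/\eta$ that may change between occurrences. When a hypothesis involves $P$, we write $P'$ for a sufficiently large polynomial determined by it.

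### 4.2 Theoretical Preliminaries

The first two propositions show that moments determine the neurons stably. They place no bound on the weights of the competing network, which is what later gives *global* optimality. Dimensions are at most $P$, and all $u_j,\bar u_j$ are unit vectors, $j=1,\dots,h$.

**Proposition 4.6.** *Let $\Gamma_1(\bar u)\succeq I/P$ and $1/P\le|\bar a_j|\le P$. Suppose the ratios $\zeta_j=\bar a_j'/\bar a_j$ are bounded by $P$ and pairwise $1/P$ apart. If*
$$\|T_2(a,u)-T_2(\bar a,\bar u)\|+\|T_2(a',u)-T_2(\bar a',\bar u)\|\le\varepsilon\le1/P',$$
*then $\|u_j-\bar u_j\|\le P'\varepsilon$ for all $j$, after a permutation and sign changes.*

**Proposition 4.7.** *Let $l\ge2q+2$ be a fixed even integer, $\Gamma_q(\bar u)\succeq I/P$ and $1/P\le|\bar a_j|\le P$. If $\|T_l(a,u)-T_l(\bar a,\bar u)\|\le\varepsilon\le1/P'$, then $\|u_j-\bar u_j\|+|a_j-\bar a_j|\le P'\varepsilon$ for all $j$, after a permutation and sign changes of the $u_j$.*

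The next proposition turns stable identifiability into a statement about least squares.

**Proposition 4.8.** *Let $\Phi$ be a smooth map from $\Theta$ to a Hilbert space, invariant under a finite group $\mathcal G$ of isometries. Suppose its first two derivatives are bounded by $\Lambda\ge1$ within distance $1$ of $\bar\theta$. Suppose also that for some $\kappa\in(0,1]$,*
$$\|\Phi(\theta)-\Phi(\bar\theta)\|\ge\kappa\min\{1,\operatorname{dist}(\theta,\mathcal G\bar\theta)\}\qquad\text{for all }\theta\in\Theta.\tag{4}$$
*Let $\|F-\Phi(\bar\theta)\|\le\kappa^3/(100\Lambda^2)$ and $R=\kappa^2/(16\Lambda^2)$. Then $\|\Phi-F\|^2$ has Hessian at least $\kappa^2I$ within distance $R$ of $\bar\theta$. Its global minimizers form one orbit $\mathcal G\theta^*$, with $\operatorname{dist}(\theta^*,\bar\theta)\le R/3$.*

Finally, we quantify how rarely eigenvalues collide. Let $\operatorname{gap}(N)$ be the smallest distance between two eigenvalues of $N$, counted with multiplicity.

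**Proposition 4.9.** *Let $N$ be a Gaussian random real symmetric $h\times h$ matrix with $\|\mathbb EN\|\le R$ and covariance at least $s^2I$, where $0<s\le1\le R$. Then*
$$\mathbb P\big(\|N\|\le R,\ \operatorname{gap}(N)\le\varepsilon\big)\le36\,h^2R^2s^{-4}\,\varepsilon^2 .$$

*Proofs.* See Section A in the appendix. $\square$

### 4.3 Main Theoretical Results

**Theorem 4.10.** *Fix $\sigma$ satisfying Assumption 4.1 and an odd $q$. For all $d,h,\Delta,\eta$ there is a randomly drawn oblivious label homotopy, whose examples are computable in polynomial time, with the following property. For every pair of $(q,\Delta)$-regular tasks satisfying Assumption 4.2, with probability at least $1-\eta$ over the draw, there is a path $\theta^*:[0,1]\to\Theta$ such that:*

1. *(Global optimality) For every $\lambda$, the set of global minimizers of $H(\cdot,\lambda)$ is $\mathcal G\theta^*(\lambda)$. Moreover $\theta^*(0)=\theta_s$ and $\theta^*(1)\in\mathcal G\theta_t$.*
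2. *(Local structure) Within distance $B$ of $\theta^*(\lambda)$, we have $\mu I\preceq\nabla^2_\theta H(\cdot,\lambda)\preceq LI$, and the one-example gradient has second moment at most $C^2$.*
3. *(Regularity) The path $\theta^*$ is $\delta$-Lipschitz.*

*The constants $1/B$, $1/\mu$, $L$, $C$ and $\delta$ are at most $P$.*

*Proof.* The homotopy is defined in Section 5 and analyzed in Section B in the appendix. $\square$

Items 2 and 3 are Assumptions 4.2, 4.3, 4.5 and 4.7 of Gargiani et al. (2020a), stated on $\Theta$ for a population loss. Their remaining assumption, a uniform bound on individual gradients, is not needed for the following consequence.

**Corollary 4.11.** *In the setting of Theorem 4.10, let $\varepsilon>0$. There are $\gamma$, $k$ and $1/\alpha$, polynomial in $d,h,1/\Delta,1/\eta,1/\varepsilon$, such that Algorithm 1 started within $\delta/\gamma$ of $\theta_s$ returns a point within Euclidean distance $\varepsilon$ of $\mathcal G\theta_t$ with probability at least $1-2\eta$.*

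*Proof.* See Section C in the appendix. $\square$

By Remark 4.4(a), every pair of tasks with non-parallel neurons and nonzero output weights is covered by some $q$. The degree of the polynomials grows with $q$. The source may also be a synthetic regular network, so no pre-training is required.

## 5 An Oblivious Homotopy Between Tasks

### 5.1 Inputs and Labels

By Assumption 4.1, infinitely many even Taylor coefficients and even Hermite coefficients of $\sigma$ are nonzero. Fix even integers
$$m\ge2q+2\ \text{ with }\ \sigma^{(m)}(0)\ne0,\qquad M\ge3mq+2q+2\ \text{ with }\ \hat\sigma_M\neq0 .$$
Let $\rho\in(0,1)$ be an inverse polynomial, chosen in Section B.4. Put
$$\sigma_\rho(z)=\frac{\sigma(\rho z)-\sigma(0)-\sigma'(0)\rho z}{\rho^2},\qquad p(z)=\sum_{l=2}^{3m}\rho^{l-2}\,\frac{\sigma^{(l)}(0)}{l!}\,z^l .$$
Both functions are even, and both tend to $\frac12\sigma''(0)z^2$ as $\rho\to0$.

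Draw three independent objects, once:

- a vector $g\sim\mathcal N(0,I_d)$;
- a uniformly random $h$-dimensional subspace $S\subseteq\mathbb R^n$, with orthogonal projector $\Pi$ (regularity implies $h\le d^q\le n$);
- a standard Gaussian element $Z$ of the space of symmetric matrices supported on $S$.

An example has $r=0$ with probability $\pi_0=\rho^4/(2+\rho^4)$, and each of $r=1,2$ with probability $\pi_0\rho^{-4}$. For $r=0$ its input is a standard Gaussian $\xi\in\mathbb R^n$. Whenever a task label is used for this head, $\xi$ is the padded input of that sample. For $r=1,2$ the input is $\rho\xi$, with $\xi$ a fresh standard Gaussian.

For a task and an odd polynomial map $\psi:\mathbb R^d\to\mathbb R^n$ of degree at most $q$, define
$$F_r[\psi](\xi)=\sum_{j=1}^h c_j\,\langle g,v_j\rangle^{2(r-1)}\,p(\langle\psi(v_j),\xi\rangle),\qquad r=1,2.\tag{5}$$
This is a two-output network with neurons $\psi(v_j)$. By (3), its first output has positive weights.

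We can generate unbiased labels for (5) without knowing the $v_j$. For fixed $\xi$, the polynomial
$$Q(v,v')=\langle v,v'\rangle^{2q}\,\langle g,v\rangle^{2(r-1)}\,p(\langle\psi(v),\xi\rangle)$$
is even and of degree at most $M$ in each argument. Multiplying its homogeneous parts by powers of $\|v\|^2$ and $\|v'\|^2$ gives a tensor $\mathbf Q$ with $Q(v,v')=\langle\mathbf Q,v^{\otimes M}\otimes v'^{\otimes M}\rangle$ on unit vectors. For independent task samples $(x,y)$ and $(x',y')$, set
$$\hat F_r[\psi]=y\,y'\,\hat\sigma_M^{-2}\,\big\langle\mathbf Q,\ \mathbf h_M(x)\otimes\mathbf h_M(x')\big\rangle .\tag{6}$$
By (1), $\mathbb E[\hat F_r[\psi]\mid\xi]=\sum_{i,j}a_ja_iQ(v_j,v_i)=F_r[\psi](\xi)$. Since $M$ is constant, (6) is computable in polynomial time. Like the filtered labels in Appendix B of Gargiani et al. (2020a), it weights sample labels by a fixed kernel.

### 5.2 The Path

For $\tau\in[0,1]$, let $\phi_\tau(v)=v$ if $q=1$. Otherwise let
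$$\phi_\tau(v)=\big(\cos(\tfrac{\pi\tau}2)\,v,\ \sin(\tfrac{\pi\tau}2)\,v^{\otimes q}\big).$$
This map sends unit vectors to unit vectors. Let $\Pi_\tau=\Pi+(1-\tau)(I-\Pi)$.

Divide the range of $\lambda$ into seven equal legs, each parameterized by $\tau\in[0,1]$. Superscripts indicate the task.

| Leg | Purpose | Label of head $0$ | Labels of heads $1,2$, divided by $\rho^2$ |
|---|---|---|---|
| 1 | change heads | $(1-\tau)y_s$ | $\tau\hat F^s[\phi_0]$ |
| 2 | lift | $0$ | $\hat F^s[\phi_\tau]$ |
| 3 | project | $0$ | $\hat F^s[\Pi_\tau\phi_1]$ |
| 4 | interpolate | $0$ | $(1-\tau)\hat F^s[\Pi\phi_1]+\tau\hat F^t[\Pi\phi_1]+\tau(1-\tau)\big(0,\tfrac12\sigma''(0)\,\xi^\top Z\xi\big)$ |

Legs 5, 6 and 7 are legs 3, 2 and 1 for the target task, run backwards.

In legs 1–3 the source neurons are moved to a basis of $S$. In leg 4 they follow the generalized eigenvectors of a pair of matrices on $S$ and turn into the corresponding images of the target neurons. Legs 5–7 bring them to the target.

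## 6 Comparison with Direct Interpolation and Fine-Tuning

The regression homotopy of Gargiani et al. (2020a, Eq. 16) interpolates the two labels directly. It violates their hypothesis already for two nearly orthogonal neurons, which is the typical situation in high dimension.

**Proposition 6.1.** *For every $\sigma$ satisfying Assumption 4.1 there is $\omega>0$ with the following property. Let $v_s,v_t$ be unit vectors with $|\langle v_s,v_t\rangle|\le\omega$. Train a one-neuron, one-head student on Gaussian inputs with labels*
$$(1-\lambda)\sigma(\langle v_s,x\rangle)+\lambda\sigma(\langle v_t,x\rangle).$$
*No continuous path of local minimizers, indexed by $\lambda\in[0,1]$, joins the source optimum to a target optimum.*

With two neurons, fine-tuning can be trapped permanently.

**Proposition 6.2.** *Let $\sigma(z)=\beta^{-1}\log(1+e^{\beta z})$ with $\beta$ sufficiently large, $d\ge3$ and $h=2$. There is a nonempty open set of source–target pairs, with non-parallel neurons and nonzero output weights, for which the following holds. Along every continuous path from $\theta_s$ on which $J_t$ does not increase, $J_t-\min J_t$ stays bounded away from zero. This holds with or without padding.*

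*Proofs.* See Section D in the appendix. $\square$

Proposition 6.2 includes fine-tuning by gradient flow. By Remark 4.4(a), Theorem 4.10 and Corollary 4.11 apply to both examples.

## 7 Conclusions

For the two-layer tasks considered here, the branch of minimizers that homotopy methods assume can be produced by an oblivious deformation of the labels. It consists of global minimizers and requires no relation between source and target.

The theorem uses Gaussian inputs, hidden weights of known norm, no hidden biases, fresh samples and two auxiliary heads. It does not cover the nonsmooth ReLU, odd activations such as tanh, or deeper networks. The polynomial exponents are large and have not been optimized.

## A Proofs of the Preliminaries

We use two elementary facts.

**Fact A.1** (weights). Let $l$ be fixed, $\Gamma_l(\bar u)\succeq I/P$ and $|\bar a_j|\le P$. If all $\|u_j-\bar u_j\|$ and $\|T_l(a,u)-T_l(\bar a,\bar u)\|$ are at most $\varepsilon\le1/P'$, then $\|a-\bar a\|\le P'\varepsilon$.

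Indeed, $\Gamma_l(u)\succeq I/(2P)$ and $\|T_l(a-\bar a,u)\|\le(1+lhP)\varepsilon$. The square of the latter norm is $(a-\bar a)^\top\Gamma_l(u)(a-\bar a)$.

**Fact A.2** (distinct ratios). Let $\Gamma_q(u)\succeq I/P$ and let $g$ be standard Gaussian. With probability at least $1-\eta/10$, we have $\|g\|\le P'$, and the numbers $\langle g,u_j\rangle^2$ are pairwise $1/P'$ apart.

Indeed, $\|u_i\pm u_j\|^2\ge2(1-|\langle u_i,u_j\rangle|^q)/q\ge2/(qP)$. The difference of the two squares is $\langle g,u_i-u_j\rangle\langle g,u_i+u_j\rangle$. Apply the Gaussian density bound to each factor and take a union bound.

### A.1 Proof of Proposition 4.6

Write $X=T_2(a,u)$ and $Y=T_2(a',u)$ as matrices, and similarly $\bar X,\bar Y$. Adding $(P+1)a$ to $a'$ and $(P+1)\bar a$ to $\bar a'$, we may assume $\zeta_j\ge1$.

The $h$-th singular value of $\bar X$ is at least $1/P$, so $X$ has rank exactly $h$. Hence $U=[u_1\cdots u_h]$ has full column rank, every $a_j$ is nonzero, and
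$$YX^+=U\operatorname{diag}(a_j'/a_j)\,U^+,\qquad \bar Y\bar X^+=\bar U\operatorname{diag}(\zeta_j)\,\bar U^+ .$$
For matrices of equal rank, $\|X^+-\bar X^+\|\le2\|X^+\|\|\bar X^+\|\|X-\bar X\|$ in operator norm (Wedin, 1973). The two displayed matrices therefore differ by at most $P\varepsilon$.

Complete the $\bar u_j$ by an orthonormal basis of their orthogonal complement. This basis has condition number at most $P$. In it, $YX^+$ is a perturbation of size $P\varepsilon$ of $\operatorname{diag}(\zeta_1,\dots,\zeta_h,0,\dots,0)$.

By Gershgorin's theorem, $YX^+$ has exactly one eigenvalue within $P\varepsilon$ of each $\zeta_j$. The eigenvector equation and the gaps show that all other coordinates of the corresponding unit eigenvector are at most $P\varepsilon$. It is thus within $P\varepsilon$ of $\pm\bar u_j$. These $h$ eigenvalues are simple and nonzero, so they are exactly the numbers $a_i'/a_i$, with eigenvectors $u_i$. $\square$

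### A.2 Proof of Proposition 4.7

By Fact A.2 there is a vector $g'$ of norm at most $P$ such that the numbers $\langle g',\bar u_j\rangle^2$ are $1/P$ apart. Contracting $T_l(a,u)$ with copies of the identity, and for the second matrix also with $g'\otimes g'$, gives
$$\sum_ja_j\,u_j^{\otimes q}(u_j^{\otimes q})^\top,\qquad\sum_ja_j\langle g',u_j\rangle^2\,u_j^{\otimes q}(u_j^{\otimes q})^\top .$$
These contractions have norm at most $P$. Apply Proposition 4.6 to the unit vectors $u_j^{\otimes q}$ and $\bar u_j^{\otimes q}$. Since $1-|z|\le1-|z|^q$ on $[-1,1]$, the distance from $u_j$ to $\{\pm\bar u_j\}$ is at most that from $u_j^{\otimes q}$ to $\{\pm\bar u_j^{\otimes q}\}$. The bound on the weights follows from (2) and Fact A.1. $\square$

### A.3 Proof of Proposition 4.8

Put $\varepsilon=\|F-\Phi(\bar\theta)\|$. Differentiating (4) at $\bar\theta$ shows that $D\Phi(\bar\theta)$ has smallest singular value at least $\kappa$. Along a unit-speed geodesic in the ball of radius $R$,
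$$\tfrac12\big(\|\Phi-F\|^2\big)''=\|\Phi'\|^2+\langle\Phi-F,\Phi''\rangle\ge(\kappa-\Lambda R)^2-\Lambda(\varepsilon+\Lambda R)\ge\kappa^2/2 .$$

Any $\theta$ whose loss is at most that of $\bar\theta$ satisfies $\|\Phi(\theta)-\Phi(\bar\theta)\|\le2\varepsilon<\kappa$. By (4), it lies within $2\varepsilon/\kappa\le R/3$ of $\mathcal G\bar\theta$. So the minimum is attained, and each minimizer has a translate within $R/3$ of $\bar\theta$. The ball of radius $R$ is geodesically convex, so it contains only one minimizer. $\square$

### A.4 Proof of Proposition 4.9

Write $N=O\operatorname{diag}(\zeta_1,\dots,\zeta_h)O^\top$ with $\zeta_1\le\dots\le\zeta_h$. In these coordinates, Lebesgue measure is proportional to $\prod_{i<j}(\zeta_j-\zeta_i)\,d\zeta\,dO$.

Condition on $O$, on $\zeta_1$, and on all consecutive gaps except one, called $z$. The conditional density of $z\ge0$ is proportional to $z\,V(z)\,D(z)$. Here $V$ is nondecreasing, and $D$ is the Gaussian density at the corresponding matrix.

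Let $\ell=s^2/(3R\sqrt h)$. We may assume $\varepsilon\le\ell/2$, since otherwise the claim is trivial. We only need to consider conditionings for which some $z\le\varepsilon$ gives $\|N\|\le R$. Varying $z$ over $[0,\ell]$ then moves $N$ by at most $\sqrt h\,\ell\le1$. On $\{\|N\|\le R+1\}$ the logarithm of the Gaussian density is $3R/s^2$-Lipschitz, so $D$ varies by a factor less than $3$.

Comparing $[0,\varepsilon]$ with $[\ell/2,\ell]$, the conditional probability of $z\le\varepsilon$ is at most
$$3\cdot\frac{\varepsilon^2/2}{3\ell^2/8}=\frac{4\varepsilon^2}{\ell^2}.$$
Summing over the $h-1$ gaps proves the claim. $\square$

## B Proof of Theorem 4.10

We construct a continuous reference path $\bar\theta(\lambda)$ that almost fits the labels and satisfies (4). We then apply Proposition 4.8. Until $\rho$ is chosen, no polynomial $P$ depends on $\rho$. We call legs 1, 2, 6, 7 *outer* and legs 3, 4, 5 *inner*.

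### B.1 Normalized Coordinates

Let $\rho_0=1$ and $\rho_1=\rho_2=\rho$. Define $\Phi=(\Phi_0,\Phi_1,\Phi_2)$ by
$$\Phi_r(\theta)(\xi)=\rho_r^{-2}f_r(\rho_r\xi;\theta)=\tilde b_r+\langle\tilde w_r,\xi\rangle+\sum_jA_{rj}\,\sigma_{\rho_r}(\langle u_j,\xi\rangle),$$
where
$$\tilde b_r=\rho_r^{-2}\Big(b_r+\sigma(0)\sum_jA_{rj}\Big),\qquad \tilde w_r=\rho_r^{-1}\Big(w_r+\sigma'(0)\sum_jA_{rj}u_j\Big).$$
We use $(u,A,\tilde w,\tilde b)$ as coordinates. In them, $\mathcal G$ acts by isometries. Where $\|A\|\le P$, the first two derivatives of $\Phi$ are bounded by $P$, uniformly in $\rho$, because $\sigma_\rho''(z)=\sigma''(\rho z)$ and $\sigma_\rho(0)=\sigma_\rho'(0)=0$.

Let $F_\lambda$ be the triple of conditional mean labels, divided by $\rho_r^2$. The sampling probabilities give
$$H(\theta,\lambda)=\pi_0\|\Phi(\theta)-F_\lambda\|^2+\text{a term independent of }\theta .\tag{7}$$

For $l\ge2$, the $l$-th Hermite coefficient of $\sigma_\rho$ is $\rho^{l-2}\,\mathbb E\sigma^{(l)}(\rho z)/\sqrt{l!}$. Let $E_{r,l}$ be the distance between the order-$l$ moment tensors of head $r$ at two parameters $\theta$ and $\bar\theta$. For $\rho$ below a constant, (1) gives
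$$P\,\|\Phi(\theta)-\Phi(\bar\theta)\|\ \ge\ E_{0,M}+\sum_{r=1,2}\big(E_{r,2}+\rho^{m-2}E_{r,m}\big).\tag{8}$$

### B.2 The Reference Path

**The draws of $g$ and $S$.** For either task put $\zeta_j=\langle g,v_j\rangle^2$, and let $V$ have columns $\phi_1(v_j)$. Then $V^\top V=\Gamma_q(v)\succeq\Delta I$.

Represent $S$ as the range of an $n\times h$ standard Gaussian matrix $G$. Then $\|\Pi Vz\|\ge\|G^\top Vz\|/\|G\|$. Also $G^\top V=G'(V^\top V)^{1/2}$, with $G'$ a square standard Gaussian matrix. The distance of each column of $G'$ from the span of the others is the absolute value of a standard Gaussian. Hence $\|G\|,\|G'^{-1}\|\le P$ with probability at least $1-\eta/10$.

Together with Fact A.2, this shows that with probability at least $1-\eta/2$, for both tasks,
$$\|g\|\le P,\qquad|\zeta_i-\zeta_j|\ge1/P\ \ (i\neq j),\qquad\sigma_{\min}(\Pi_\tau V)\ge\sigma_{\min}(\Pi V)\ge1/P.\tag{9}$$
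Fix such $g$ and $S$. By (3), $\Delta\le c_j\le h$ and $|a_j|\ge\Delta/h$. In what follows, coordinates that are not specified are zero.

**Leg 1.** Take $\bar u_j=\phi_0(v_j)$. Let head $0$ be $(1-\tau)$ times the source network, and let $(\bar A_{1j},\bar A_{2j})=\tau c_j(1,\zeta_j)$.

**Leg 2.** Take $\bar u_j=\phi_\tau(v_j)$ and $(\bar A_{1j},\bar A_{2j})=c_j(1,\zeta_j)$. By the binomial theorem, $\Gamma_q(\bar u)$ is a convex combination of matrices $\Gamma_l(v)$ with $l\ge q$. So (2) gives $\Gamma_q(\bar u)\succeq\Delta I$.

**Leg 3.** With $z_j=\Pi_\tau\phi_1(v_j)$, take $\bar u_j=z_j/\|z_j\|$ and $(\bar A_{1j},\bar A_{2j})=c_j\|z_j\|^2(1,\zeta_j)$.

**Leg 4.** Identify $S$ with $\mathbb R^h$. Let $X_s,Y_s$ be the second moments of heads $1,2$ at the end of leg 3, and define $X_t,Y_t$ in the same way for the target. Put
$$X_\tau=(1-\tau)X_s+\tau X_t,\qquad Y_\tau=(1-\tau)Y_s+\tau Y_t+\tau(1-\tau)Z,\qquad N_\tau=X_\tau^{-1/2}Y_\tau X_\tau^{-1/2}.$$
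Positivity of the $c_j$ and (9) give $I/P\preceq X_\tau\preceq PI$ for all $\tau$.

At $\tau=0$, the vectors $X_s^{-1/2}\bar A_{1j}^{1/2}\bar u_j$ are orthonormal eigenvectors of $N_0$, with the source's $\zeta_j$ as eigenvalues. The same holds at $\tau=1$ for the target. We claim that, with probability at least $1-\eta/2$ over $Z$,
$$\|Z\|\le P\qquad\text{and}\qquad\operatorname{gap}(N_\tau)\ge1/P\quad\text{for all }\tau\in[0,1].\tag{10}$$

The first bound fails with probability at most $\eta/4$. When it holds, $N_\tau$ is bounded by a polynomial $P_1$ and is $P_1$-Lipschitz. By (9), the gap is then at least $1/P$ within an inverse-polynomial distance $\tau_0$ of the endpoints.

For $\tau\in[\tau_0,1-\tau_0]$, the matrix $N_\tau$ is Gaussian, with mean bounded by $P$ and covariance at least $I/P$. Apply Proposition 4.9 on a grid of spacing $\varepsilon/(4P_1)$. The probability that the bound on $Z$ holds and some grid point has gap at most $\varepsilon$ is at most
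$$(4P_1/\varepsilon+2)\,P\,\varepsilon^2 .$$
This is below $\eta/4$ for an inverse-polynomial $\varepsilon$. The exponent $2$ in Proposition 4.9 is essential here. If no grid point has such a gap, then by Weyl's inequality the gap is at least $\varepsilon/2$ on the whole interval. This proves (10).

By (10), we can choose continuous orthonormal eigenvectors $o_j(\tau)$ of $N_\tau$, with eigenvalues $\zeta_j(\tau)$. For $z_j=X_\tau^{1/2}o_j$ we have
$$X_\tau=\sum_jz_jz_j^\top,\qquad Y_\tau=\sum_j\zeta_j(\tau)\,z_jz_j^\top .$$
Take $\bar u_j=z_j/\|z_j\|$ and $(\bar A_{1j},\bar A_{2j})=\|z_j\|^2(1,\zeta_j(\tau))$. Choose the order and signs at $\tau=0$ to match the end of leg 3. At $\tau=1$ the spectrum is simple, so we reach the target's version of that point, up to an element of $\mathcal G$.

**Legs 5–7.** Use the target's versions of legs 3, 2 and 1 in reverse, transformed by this element of $\mathcal G$.

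The path $\bar\theta$ is continuous and bounded by $P$. It starts at $\theta_s$ and ends in $\mathcal G\theta_t$.

### B.3 Approximate Fit and Identifiability

On the outer legs, $F_\lambda$ and $\Phi(\bar\theta(\lambda))$ differ only in that $p$ replaces $\sigma_\rho$. On the inner legs, head $0$ is zero in both. Their other components are both within $P\rho^2$ of $\frac12\sigma''(0)\,\xi^\top T_2(\bar A_r,\bar u)\,\xi$. Taylor's theorem therefore gives
$$\|F_\lambda-\Phi(\bar\theta(\lambda))\|\le\begin{cases}P\rho^{3m-1}&\text{on the outer legs,}\\ P\rho^2&\text{on the inner legs.}\end{cases}\tag{11}$$
At $\lambda=0$ and $\lambda=1$ the fit is exact.

We next show that (4) holds with
$$\kappa=\begin{cases}\rho^{m-2}/P&\text{on the outer legs,}\\ 1/P&\text{on the inner legs.}\end{cases}\tag{12}$$

*Outer legs.* Put $\varepsilon=\rho^{2-m}\|\Phi(\theta)-\Phi(\bar\theta)\|$. If $\varepsilon>1/P'$, then (4) is immediate. Otherwise, recall that $\Gamma_q(\bar u)\succeq\Delta I$. At every point of these legs, head $0$ or head $1$ has all its weights between $1/P$ and $P$ in absolute value.

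By (8), Proposition 4.7 applies to that head, with $l=M$ or $l=m$. After applying an element of $\mathcal G$ to $\theta$, we get $\|u_j-\bar u_j\|\le P\varepsilon$. Fact A.1, with (2) and (8), then gives $\|A-\bar A\|\le P\varepsilon$ for all three heads. The non-affine terms of $\Phi(\theta)$ and $\Phi(\bar\theta)$ therefore differ by at most $P\varepsilon$, and so do $\tilde w$ and $\tilde b$. Thus $\operatorname{dist}(\theta,\mathcal G\bar\theta)\le P\varepsilon$.

*Inner legs.* By (9), (10) and the bounds on $X_\tau$, heads $1$ and $2$ satisfy the hypotheses of Proposition 4.6. Repeat the argument with $\varepsilon=\|\Phi(\theta)-\Phi(\bar\theta)\|$, using that proposition for the $u_j$. For the weights, use Fact A.1 with $l=2$ for heads $1,2$ and $l=M$ for head $0$.

### B.4 Conclusion

On the outer legs $\kappa^3=\rho^{3m-6}/P$. So by (11) and (12), Proposition 4.8 applies at every $\lambda$ once $\rho$ is a sufficiently small inverse polynomial. This choice depends only on $\sigma,q,d,h,\Delta,\eta$.

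Let $\theta^*(\lambda)$ be the minimizer given by that proposition. Where an outer and an inner leg meet, the two balls are concentric, so they give the same point. Since the fit is exact at the endpoints, item 1 follows.

For $\lambda'$ close to $\lambda$ in the same leg, continuity of $\bar\theta$ puts $\theta^*(\lambda')$ in the ball of strong convexity around $\bar\theta(\lambda)$. Comparing the two stationarity conditions gives
$$\operatorname{dist}(\theta^*(\lambda),\theta^*(\lambda'))\le2\Lambda\kappa^{-2}\,\|F_\lambda-F_{\lambda'}\| .$$
By its explicit form, $F_\lambda$ is $P$-Lipschitz. Hence so is $\theta^*$.

We now return to the original coordinates. Near the path, the coordinate change and its inverse have derivatives bounded by $P$, since $1/\rho\le P$. This gives item 3.

At a critical point the Hessian transforms by congruence, so (7) gives $\nabla_\theta^2H(\theta^*(\lambda),\lambda)\succeq I/P$. The second and third derivatives of $H$ are bounded by $P$ within distance $1$ of the path. The Hessian bounds of item 2 thus hold on a ball of radius $1/P$.

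Finally, $f_r$, $\nabla_\theta f_r$, the kernel in (6), the term $\xi^\top Z\xi$ and $\mathbb E[y^2\mid x]$ are all bounded by $P$ times a fixed power of $1+\|x\|+\|x'\|+\|\xi\|$. The one-example gradient therefore has second moment at most $P$. $\square$

## C Proof of Corollary 4.11

Work on the event of Theorem 4.10. Consider one stage, with minimizer $\theta^*$, and let $\theta$ be at geodesic distance $\ell\le\min\{B,\mu/L\}$ from it.

Let $z$ be the tangent vector at $\theta$, of length $\ell$, that points away from $\theta^*$. Strong convexity gives $\langle\nabla H,z\rangle\ge\mu\ell^2$. Also $\|\theta-\theta^*-z\|\le\ell^2/2$ and $\|\nabla H\|\le L\ell$. Hence
$$\langle\nabla H(\theta),\theta-\theta^*\rangle\ge\tfrac\mu2\|\theta-\theta^*\|^2 .$$
Shrink $B$ so that this inequality and the moment bound hold on the Euclidean ball of radius $B$.

After a tangent step, each $u_j$ has norm at least one. Renormalizing is then a projection onto the unit ball, so it does not increase the distance to $\theta^*$. Let $D_l$ be the squared Euclidean distance to $\theta^*$ after $l$ steps of the stage. While $D_l\le B^2$,
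$$\mathbb E[D_{l+1}\mid\text{past}]\le(1-\alpha\mu)D_l+\alpha^2C^2 .\tag{13}$$

Say that a stage *fails* if some $D_l$ exceeds $B^2$. Put
$$s=\delta/\gamma,\qquad\alpha=\min\{1/\mu,\ \mu s^2/(2C^2)\},\qquad k=\lceil3/(\alpha\mu)\rceil .$$
We show by induction that the final squared distance of each stage has expectation at most $s^2$, restricted to the event that no failure has occurred.

The minimizer moves by at most $s$ between stages. So each stage starts with restricted expectation at most $4s^2$, and for the first stage this follows from the assumption on $\theta_0$. By (13), the stage ends with restricted expectation at most $4e^{-3}s^2+\alpha C^2/\mu\le s^2$.

Stopping (13) at the first exit and applying Markov's inequality, a given stage is the first to fail with probability at most
$$(4s^2+k\alpha^2C^2)/B^2\le6s^2/B^2 .$$
The probability of a failure, or of a final error above $\varepsilon$, is therefore at most
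$$\frac{6\delta^2}{\gamma B^2}+\frac{\delta^2}{\gamma^2\varepsilon^2}.$$
This is at most $\eta$ for a polynomial $\gamma$. $\square$

## D Proofs for Section 6

For a unit vector $u$, let $\chi(u)$ be the function $\sigma(\langle u,x\rangle)$ minus its projection onto the affine functions. Then
$$\langle\chi(u),\chi(v)\rangle=K(\langle u,v\rangle),\qquad K(z)=\sum_{l=2,4,\dots}\hat\sigma_l^2z^l .$$
The function $K$ is even and strictly increasing on $[0,1]$.

### D.1 Proof of Proposition 6.1

For fixed $u$, the loss is a strictly convex quadratic in the other parameters. Its minimum is a constant minus $E_\lambda(u)^2/K(1)$, where
$$E_\lambda(u)=(1-\lambda)K(\langle u,v_s\rangle)+\lambda K(\langle u,v_t\rangle)\ge0 .$$
So at a local minimizer, $u$ is a local maximizer of $E_\lambda$.

A continuous path from $v_s$ to $\pm v_t$ contains a point $u$ with $|\langle u,v_s\rangle|=|\langle u,v_t\rangle|$. If this point were outside the plane spanned by $v_s$ and $v_t$, moving it toward the plane would increase $E_\lambda$. It is therefore a bisector of the two lines, at an angle $\vartheta$ from each, and $\vartheta\to\pi/4$ as $\omega\to0$.

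Put $W(\vartheta)=K(\cos\vartheta)$. The angular derivative of $E_\lambda$ at $u$ is $\pm(1-2\lambda)W'(\vartheta)$. Since $W'(\vartheta)\neq0$, we must have $\lambda=1/2$. The second derivative is then $W''(\vartheta)$, and
$$W''(\pi/4)=\sum_{l=2,4,\dots}\hat\sigma_l^2\,l(l-2)\,2^{-l/2}>0 .$$
For small $\omega$, this contradicts local maximality. $\square$

### D.2 Proof of Proposition 6.2

The tangent space of the family $\{a\chi(u)\}$ at $\chi(e_1)$ is spanned by $\chi(e_1)$ and the functions $D\chi(e_1)z$ with $z\perp e_1$. The latter are orthogonal to $\chi(e_1)$ and have squared norm $K'(1)\|z\|^2$. Let $\mathcal P$ project onto the orthogonal complement of this tangent space. If $u$ and $v$ both have first coordinate $\varepsilon$, then
$$\langle\mathcal P\chi(v),\chi(u)\rangle=K(\langle u,v\rangle)-\frac{K(\varepsilon)^2}{K(1)}-\frac{K'(\varepsilon)^2}{K'(1)}\big(\langle u,v\rangle-\varepsilon^2\big).$$

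Put $\omega_1=\hat\sigma_2^2/K(1)$ and $\omega_2=2\hat\sigma_2^2/K'(1)$. Since $d\ge3$, we may choose $\langle u,v\rangle=\omega_2\varepsilon^2$. The expression becomes
$$\hat\sigma_2^2\,\varepsilon^4\big[1-\omega_1-(1-\omega_2)^2\big]+O(\varepsilon^6).$$
As $\beta\to\infty$, the functions $\sigma$ and $\sigma'$ converge in $L^2$ to the ReLU and its derivative. So
$$\hat\sigma_2^2\to\frac1{4\pi},\qquad K(1)\to\frac{\pi-2}{4\pi},\qquad K'(1)=\operatorname{Var}\sigma'(z)\to\frac14 .$$
The bracket tends to $\frac{\pi-3}{\pi-2}-(1-\frac2\pi)^2<-0.007$. For large $\beta$, we can therefore fix $u$ and $v$ with $\langle\mathcal P\chi(v),\chi(u)\rangle<0$.

Take the target $f_t=\chi(e_1)+s\chi(v)$ with small $s>0$, and let $f_*$ be a best approximation of it by one neuron. The direction of $f_*$ lies in the plane of $e_1$ and $v$, so padding has no effect on it. By Proposition 4.7, its parameters are within $O(s)$ of those of $\chi(e_1)$. In particular, its output weight is positive. First-order optimality gives
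$$f_t-f_*=s\,\mathcal P\chi(v)+O(s^2),\qquad\text{so}\qquad\langle f_t-f_*,\chi(u)\rangle<0 .$$

For small $s'>0$, the source $f_s=f_*-s'\chi(u)$ thus has strictly smaller target loss than every one-neuron network. Along a continuous path of nonincreasing $J_t$ from this source, neither output weight of head $0$ can vanish. One of them therefore remains negative. By (1) and Proposition 4.7, every two-neuron network sufficiently close to $f_t$ has two positive output weights. The excess loss hence stays bounded away from zero.

Scaling both tasks by a small constant gives the bounds of Assumption 4.2. All the conditions used are strict, so they persist for nearby pairs of tasks. $\square$
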